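# Round Lower Bounds for Locally Private Distributed Support Vector Machines with Super-Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether more data can replace communication rounds when a support vector machine is trained without disclosing its records. We study protocols that output a hyperplane and reach each record only through locally private or short messages, or reach the data only through statistical queries. The size of a protocol is, at a fixed privacy level, essentially its number of messages. For margin $\gamma$ and error $\alpha$, a learner of size $\mathrm{poly}(1/(\alpha\gamma))$ needs more than $\gamma^{-\rho}$ rounds for every fixed $\rho<2/7$, when $\alpha$ is a sufficiently high power of $\gamma$. Even quasi-polynomial size leaves $\gamma^{-\Omega(1)}$ rounds necessary, at quasi-polynomially small error. For the soft-margin objective with penalty $\lambda$, additive error $1$ in $2^{\sqrt{\log\lambda}/2}$ rounds requires size $\exp(2^{\Omega(\sqrt{\log\lambda})})$. Over a suitable known convex set of weights, hinge loss $\varepsilon$ in $\varepsilon^{-1/22}$ rounds requires size $\exp(\varepsilon^{-1/22})$. On a worst-case jointly connected network, with unfavorably placed data, each of these rounds costs a full crossing of the network.

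**Key Words:** Distributed algorithm, support vector machine, local differential privacy, round complexity, switching topology.

## 1 Introduction

The support vector machine (SVM) [1] is often trained on records that are stored at different places and cannot be pooled. Several distributed designs address this situation. For example, [2] used the alternating direction method of multipliers, while [3] and [4] passed support vectors between agents. Since support vectors are training records, Wang, Lin and Hong [5] proposed a subgradient scheme for time-varying networks instead. Their two aims were to protect the records and to reduce communication.

Whether both aims can be met is a question about all protocols. It can be posed in the local model of differential privacy [6] and in the statistical query model [7], which covers methods based on averaged subgradients. If records may be sent, one round suffices. Under local privacy, data with margin $\gamma$ can be separated up to error $\alpha$ with $\mathrm{poly}(1/(\alpha\gamma))$ records and $O(\gamma^{-2})$ rounds; see [8, 9] and the discussion in [12].

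Much less has been published on lower bounds. The bounds of [10], like the parallel oracle bounds of [15, 16], concern methods that inspect the loss only near their query points. Pointer-chasing separations are known for specially designed tasks [13, 14]. The closest work is by Dagan and Feldman [12]. Following [11], they proved that *one-round* learning of large-margin classifiers needs $\exp(\gamma^{-\Omega(1)})$ records. They asked whether linear classification and convex optimization can be solved in a small number of rounds.

The purpose of this paper is to answer that question for protocols that output an accurate hyperplane, and to show that the answer stays negative far beyond polynomial sample sizes. The contributions are the following.

- **Hard margin:** For every polynomial size and every fixed $\rho<2/7$, more than $\gamma^{-\rho}$ rounds are needed when the error is a sufficiently high power of $\gamma$. The exponent does not depend on the polynomial. For every quasi-polynomial size, polynomially many rounds in $1/\gamma$ are still needed at quasi-polynomially small error.
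- **Soft margin:** Minimizing the SVM objective with penalty $\lambda$ to additive error $1$, with size $\lambda^\kappa$, needs $\lambda^{\Omega(1/\log\kappa)}$ rounds for $2\le\kappa\le2^{\sqrt{\log\lambda}/44}$. So no quasi-polynomial size permits polylogarithmically many rounds. With a suitable convex constraint on the weights, polynomially many rounds are needed up to exponential size.
- **Time-varying networks:** For a worst-case network and data placement, the round bounds for locally private or short messages are multiplied by the time needed to cross the network.

These results do not contain the one-round bound of [12], which also covers arbitrary classifiers with error near $1/2$.

The construction borrows the masked parity of [6], the idea of a chain revealed one link at a time [13, 15], pseudo-expectations [17], and the coordinate-by-coordinate argument of the sum-check protocol [18]. The new step is to combine them so that errors add up along the chain instead of multiplying. This is what keeps the margin polynomial.

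Section 2 sets up the problem. Section 3 states and proves the lower bounds, and Section 4 applies them to time-varying networks. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Logarithms are to base $2$, and $\operatorname{avg}$ denotes a uniform average. A record is a pair $(x,y)\in\mathbf R^d\times\{-1,1\}$ with $\|x\|\le1$. A distribution $P$ of records has *margin* $\gamma$ if some unit vector $w$ satisfies $yw^\top x\ge\gamma$ almost surely.

We use two standard facts on total variation distance. If two processes generate $Y_1,\dots,Y_T$ with kernels $P_i$ and $Q_i$, then a step-by-step coupling gives

$$\mathrm{TV}(P,Q)\le\sum_i \mathbb E_Q\,\mathrm{TV}\big(P_i(\cdot|Y_{<i}),Q_i(\cdot|Y_{<i})\big).\tag{1}$$

For two laws of a pair $(h,Y)$, the triangle inequality gives

$$\mathbb E_{h\sim Q}\,\mathrm{TV}\big(P(\cdot|h),Q(\cdot|h)\big)\le2\,\mathrm{TV}(P,Q).\tag{2}$$

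Both hold however the kernels are defined on null events.

Networks of $M$ agents are taken from the class considered in [5].

**Assumption 1.** *The weight matrices are doubly stochastic and supported on the diagonal and the active links, where their entries are bounded below by a positive constant. The links active in any $B$ consecutive steps form a strongly connected graph.*

### 2.2 Formulation

For a hyperplane $(w,b)$, define the error, the hinge loss and the SVM objective in population form:

$$\mathrm{err}_P(w,b)=P\{y(w^\top x+b)\le0\},\qquad H_P(w,b)=\mathbb E_P\max\{0,1-y(w^\top x+b)\},$$

$$\Phi_P(w,b)=\tfrac12\|w\|^2+\lambda H_P(w,b).\tag{3}$$

Note that $\mathrm{err}_P\le H_P$. We consider two kinds of protocols, both with unlimited computation.

*Message protocols.* Records are drawn independently from $P$. Each is kept by its own *holder*, which may be a device or a routine inside an agent. A fixed schedule lists $T$ messages, each with a sender and a round, and a holder may speak many times. A message is a finite string. It may depend on the sender's record, its private coins, the public coins, and all messages of earlier rounds. The output $(w,b)$ is a function of the public coins and the messages.

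**Assumption 2.** *Fix a holder, the public coins, and any deterministic rule that produces what the holder receives from what it has sent. Then there is a measure $\mu$ of total mass at most $\exp(\sigma)$ such that, for every record and every set $E$, the holder's sequence of messages lies in $E$ with probability at most $\mu(E)+\delta$.*

A $(\sigma,\delta)$-differentially private holder satisfies Assumption 2: take $\exp(\sigma)$ times its output law on any fixed record. A holder whose messages have fixed lengths totalling $\sigma/\ln2$ bits satisfies it with the counting measure. The protocol has **size at most $N$** if $T\exp(\sigma)\le N$ and $T\delta\le1/100$.

*Query protocols.* In each round the protocol submits functions $\psi$ from records to $[-1,1]$. It receives values within $\tau$ of $\mathbb E_P\psi$, chosen adversarially. With $T$ queries in total, it has **size at most $N$** if $T/\tau\le N$.

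**Remark 1.** *Neither model restricts the protocol to subgradients. Both exclude an agent that processes many raw records jointly in an arbitrary way.*

## 3 Round Lower Bounds for Private Support Vector Machines

### 3.1 Main results

"Protocol" means either kind from Section 2.2.

**Theorem 1.** *Fix an integer $D\ge2$ and $0<\rho<2/(D+5)$. There are constants $c,C,\beta>0$ such that, for all sufficiently small $\gamma$ and all $s$ with $C\le s\le\gamma^{-\beta}$, the following holds in some dimension $d\le\gamma^{-2}$. For every protocol with at most $\gamma^{-\rho}$ rounds and size at most $\gamma^{-cs^D}$, there is a distribution $P$ with margin $\gamma$ on which $\mathrm{err}_P(w,b)>\gamma^s$ with probability at least $9/10$.*

With $O(\gamma^{-2})$ rounds, size $\gamma^{-O(s)}$ suffices for error $\alpha=\gamma^s$. Three choices of parameters show the force of the bound.

- Taking $D=2$ and $s$ a large constant excludes size $(\alpha\gamma)^{-\kappa}$, for any fixed $\kappa$ and any $\rho<2/7$.
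- For an integer $\kappa\ge1$, taking $D=\kappa+1$ and $s=\log^\kappa(1/\gamma)$ excludes size $\exp(\log^\kappa(1/(\alpha\gamma)))$, for any $\rho<2/(\kappa+6)$.
- Taking $s=\gamma^{-\beta}$ forces size at least $\exp(\gamma^{-D\beta})$ at error $\gamma^{\gamma^{-\beta}}$.

**Theorem 2.** *Let $\kappa\ge2$ and $\log\lambda\ge(44\log\kappa)^2$. The following holds in some dimension $d\le\lambda$. For every protocol with at most $\lambda^{1/(88\log\kappa)}$ rounds and size at most $\lambda^\kappa$, there is a distribution $P$ on which $\Phi_P(w,b)>\inf\Phi_P+1$ with probability at least $9/10$.*

At the largest permitted $\kappa$, the theorem says that $2^{\sqrt{\log\lambda}/2}$ rounds require size $\exp(2^{\Omega(\sqrt{\log\lambda})})$.

**Theorem 3.** *For every sufficiently small $\varepsilon$ there are $d\le1/\varepsilon$ and a convex set $\Omega\subset\mathbf R^d$, contained in the ball of radius $1/\varepsilon$, with the following property. For every protocol with output $w\in\Omega$, at most $\varepsilon^{-1/22}$ rounds and size at most $\exp(\varepsilon^{-1/22})$, there is a distribution $P$ such that $\min_{w'\in\Omega}H_P(w',0)=0$, but $H_P(w,b)>\varepsilon$ with probability at least $9/10$.*

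The tasks in Theorems 2 and 3 can be solved with polynomial size and polynomially many rounds by private stochastic subgradient descent [9]. All three theorems follow from one statement.

**Proposition 1.** *Let $D\ge1$, $\ell\ge2$ and $k\ge3$ be integers, with $m=\ell^D$ divisible by $4$. Let $q\ge4mD\ell k$ be prime, and put*

$$\gamma_0=\big(600Dm^4k^{3/2}q^{1+D/2}\big)^{-1}.$$

*In some dimension $d\le q^{D+5}$ there are a convex set $\Omega_0$ in the ball of radius $1/\gamma_0$ and a finite family of distributions $P_V$. Each $P_V$ has margin $\gamma_0$ and has zero hinge loss at some $(w^*,0)$ with $w^*\in\Omega_0$.*

*Let $V$ be uniformly random, and run on $P_V$ a protocol with at most $k-2$ rounds and size at most $q^{m/2}/100$. Then each of the following events has probability at most $1/10$:*

*(a) $\mathrm{err}_{P_V}(w,b)\le q^{-(D+\ell+4)}$;*

*(b) $w\in\Omega_0$ and $\mathrm{err}_{P_V}(w,b)\le q^{-7}$.*

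The hypotheses imply $q\ge96$, $mDk\le q/8$ and $m\le q/24$, which we use freely. Set

$$\eta=\frac1{100mDk},\qquad \theta=\frac{D\ell}{q}\le\frac1{4mk}.$$

### 3.2 The hard distributions

The instance hides polynomials $V_1,\dots,V_k$. Records of class $t$ force a hyperplane that encodes $V_t$ to encode $V_{t+1}$ as well. A parity hides these records' information until $V_t$ is known.

**Secrets.** Let $\mathcal P$ be the set of polynomials over $\mathbf F_q$ in $D$ variables with degree less than $\ell$ in each variable. Such a polynomial is determined by its values on $J=\{0,\dots,\ell-1\}^D$, and $|\mathcal P|=q^m$. Let

$$\Sigma=\{(U_1,\dots,U_k)\in\mathcal P^k:U_1=0\}.$$

The secret $V$ is uniform in $\Sigma$. For $p\in\mathbf F_q^D$, define functions of $U\in\Sigma$ by

$$c_{t,p}(U)=\mathbf 1\{U_t(p)=V_t(p)\},\qquad e_{t,p}=1-c_{t,p}.$$

**Features.** A *cell* is a pair $(t,p)$. A *window* is a set $\{(t,p),(t,j),(t,j')\}$ with $j,j'\in J$, or a set $\{(t,p),(t+1,p)\}$. For a possibly empty subset $A$ of a window and values $a_{t,p}\in\mathbf F_q$, the corresponding *atom* is the function

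$$U\mapsto\prod_{(t,p)\in A}\mathbf 1\{U_t(p)=a_{t,p}\}.$$

There are at most $9km^2q^D$ sets $A$. The atoms are therefore indexed by $d\le9km^2q^{D+3}\le q^{D+5}$ choices of $A$ and its values. Let $\phi(U)\in\{0,1\}^d$ list their values at $U$. It has one nonzero entry for each $A$, so $\|\phi(U)\|\le3m\sqrt{kq^D}$.

Let $\mathcal F$ be the real span of the atoms. For $F\in\mathcal F$, let $\widehat F\in\mathbf R^d$ be the vector of least norm such that $F(U)=\widehat F^\top\phi(U)$ for all $U$. The map $F\mapsto\widehat F$ is linear.

**Public functions.** The following functions belong to $\mathcal F$.

(i) Every product of at most three factors $\mathbf 1\{U_t(p)=a\}$ or $\mathbf 1\{U_t(p)\ne a\}$ whose cells lie in one window. The empty product $1$ is included.

(ii) Every function

$$e_{t,j}\Big(c_{t,p}+\frac\ell q-\operatorname{avg}_{p'\in L}c_{t,p'}\Big),\tag{4}$$

where $j\in J$, $L$ is a line through $p$ parallel to a coordinate axis, and the secret defining $c$ and $e$ ranges over all of $\Sigma$.

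We list these *public functions* without repetition. The list does not depend on the actual secret.

All public functions are nonnegative. For (4), this is clear where $c_{t,p}=1$. Where $c_{t,p}=0$, the restriction of $U_t-V_t$ to $L$ is a nonzero polynomial of degree less than $\ell$, so the average is at most $\ell/q$.

There are at most $2km^2q^D(6q+1)^3\le4q^{D+5}$ functions of type (i). A function (4) depends on the secret only through $V_t(j)$ and the restriction of $V_t$ to $L$. So there are at most $kmDq^{D+1+\ell}\le q^{D+\ell+2}$ functions of type (ii). In total,

$$\#\{\text{public functions}\}<\tfrac14q^{D+\ell+4}.\tag{5}$$

**Link functions.** A *label* is a tuple $(p,a,g,f)$ with $p\in\mathbf F_q^D$, $a\in\mathbf F_q$, $g:J\times\mathbf F_q\to\{\pm1\}$ and $f:\mathbf F_q\to\{\pm1\}$. Let $\nu$ be the uniform law on labels. For $1\le t<k$, a label defines

$$F(U)=\mathbf 1\{U_t(p)=a\}\Big[\Big(\sum_{j\in J}g(j,U_t(j))\Big)^2+f(U_{t+1}(p))-1\Big].\tag{6}$$

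Expand over the values of $U_t(j)$, $U_t(j')$ and $U_{t+1}(p)$. This writes $F$ as a combination of atoms whose coefficients have $\ell_1$ norm at most $2m^2q^2$ and Euclidean norm at most $m^2q+2\sqrt q$. For the second bound, each of the $m^2$ pairs $(j,j')$ contributes at most $q^2$ distinct atoms with coefficients $\pm1$.

Define

$$\chi_t(p,a,g,f)=f(V_{t+1}(p))\prod_{j\in J}g(j,V_t(j)).$$

A label of class $t$ is drawn from $(1+\chi_t)\nu$, that is, uniformly subject to $\chi_t=1$.

**The distribution $P_V$.** With probability $1/2$, choose a uniform public function $F$; this is class $0$. Otherwise choose a uniform class $t\in\{1,\dots,k-1\}$, a label of that class, and its function (6). Put

$$z=\widehat{F+\eta}\big/\Gamma,\qquad\Gamma=2m^2q.$$

Draw an independent uniform sign $y$, and output the record $(yz,y)$. Public functions have expansions of $\ell_1$ norm at most $8$, so $\|z\|\le1$ in every case. Finally, let

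$$\Omega_0=\mathrm{conv}\{(\Gamma/\eta)\phi(U):U\in\Sigma\}.$$

**Lemma 1.** *The set $\Omega_0$ lies in the ball of radius $1/\gamma_0$. The vector $w^*=(\Gamma/\eta)\phi(V)$ satisfies $w^{*\top}z\ge1$ almost surely.*

*Proof.* The radius is at most $(\Gamma/\eta)\cdot3m\sqrt{kq^D}=1/\gamma_0$. Since $w^{*\top}z=1+F(V)/\eta$, it remains to show that $F(V)\ge0$ for link functions.

The sum $Z=\sum_jg(j,V_t(j))$ is even. If $Z\ne0$, the bracket in (6) is at least $4-2$. If $Z=0$, exactly $m/2$ of the signs are negative, and $m/2$ is even. Then $\chi_t=1$ forces $f(V_{t+1}(p))=1$, so the bracket is $0$. ∎

### 3.3 An accurate hyperplane determines the last secret

If $w^\top\widehat1>0$, define a linear functional on $\mathcal F$ by

$$\Lambda(F)=w^\top\widehat F\big/w^\top\widehat1.$$

Call $w$ *admissible* if $w^\top\widehat 1>0$ and $\Lambda(F)\ge-\eta$ for every public $F$. This property does not depend on $V$.

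For admissible $w$, every atom $X$ has $|\Lambda(X)|\le2$. Indeed, $X$ is of type (i), and $1-X$ is a sum of at most three functions of type (i). Define

$$u_t=\eta+\operatorname{avg}_p\Lambda(e_{t,p})\ge0,\qquad\zeta_{t,j}=\operatorname{avg}_p\Lambda(e_{t,j}c_{t,p}).$$

Informally, $u_t$ is the weight that $w$ puts on wrong values of $V_t$. The quantity $\zeta_{t,j}$ is the weight that is wrong at $j$ but looks right at a random point. The next lemma shows that the public functions make the latter much smaller than the former.

**Lemma 2.** *If $w$ is admissible, then $\zeta_{t,j}\le2\theta u_t+2D\eta$ for all $t$ and $j\in J$.*

*Proof.* Drop the index $t$. For $0\le i\le D$, let $\xi_i$ be the average of $\Lambda(e_jc_p)$ over the points $p$ that agree with $j$ in the last $D-i$ coordinates. Then $\xi_0=\Lambda(e_jc_j)=0$ and $\xi_D=\zeta_j$.

For $i<D$, apply admissibility to (4) with the line through each such $p$ in direction $i+1$. Averaging over $p$ gives

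$$\xi_{i+1}\le\xi_i+(\ell/q)\Lambda(e_j)+\eta.$$

Hence $\zeta_j\le\theta\Lambda(e_j)+D\eta$.

The identity $e_j=e_jc_p+e_p-c_je_p$, together with $\Lambda(c_je_p)\ge-\eta$, gives $\Lambda(e_j)\le\zeta_j+u$. Therefore $(1-\theta)\zeta_j\le\theta u+D\eta$. The claim follows because $\theta\le1/2$ and the right side is nonnegative. ∎

**Lemma 3.** *If $w$ is admissible and $P_V\{w^\top z\le0\}\le2q^{-7}$, then $u_k\le1/4$.*

*Proof.* Fix $t<k$. Let $E_t$ be the event that the record has class $t$, that $a=V_t(p)$, and that $\sum_jg(j,V_t(j))=0$. Within class $t$, the triple $(p,a,g)$ is uniform. Since $\binom m{m/2}2^{-m}\ge1/\sqrt{2m}$,

$$P_V(E_t)\ge\frac1{2kq\sqrt{2m}}.$$

Thus $w^\top z\le0$ has conditional probability at most $4k\sqrt{2m}\,q^{-6}$ given $E_t$. On those records, $|\Lambda(F)|\le4m^2q^2$. On the others, $\Lambda(F)>-\eta$. The parameter inequalities give $16km^2\sqrt{2m}\,q^{-4}\le\eta$. So the function $\bar F=\mathbb E[F\mid E_t]$ satisfies

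$$\Lambda(\bar F)\ge-2\eta.\tag{7}$$

We now compute $\bar F$. Given $E_t$ and $p$, the signs $g(j,V_t(j))$ form a uniform balanced vector, so any two of them have correlation $-1/(m-1)$. Also $f(V_{t+1}(p))=1$. All other values of $g$ and $f$ are independent uniform signs. Hence, for each $U$, the square in (6) has mean

$$m-\frac1{m-1}\sum_{j\ne j'}c_{t,j}c_{t,j'},$$

where the sum runs over ordered pairs. The term $f(U_{t+1}(p))$ has mean $c_{t+1,p}$. It follows that

$$\bar F=\operatorname{avg}_p\ c_{t,p}\Big[\frac1{m-1}\sum_{j\ne j'}(1-c_{t,j}c_{t,j'})-e_{t+1,p}\Big].$$

Substitute $1-c_{t,j}c_{t,j'}=e_{t,j}+e_{t,j'}-e_{t,j}e_{t,j'}$ and use $\Lambda(c_{t,p}e_{t,j}e_{t,j'})\ge-\eta$. Then (7) yields

$$\operatorname{avg}_p\Lambda(c_{t,p}e_{t+1,p})\le2\sum_{j\in J}\zeta_{t,j}+(m+2)\eta.\tag{8}$$

Next use the identity

$$e_{t+1,p}=e_{t,p}+c_{t,p}e_{t+1,p}-e_{t,p}c_{t+1,p},$$

in which the last product is public. With (8) and Lemma 2, it gives

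$$u_{t+1}\le u_t+4m\theta u_t+4mD\eta+(m+3)\eta\le(1+1/k)u_t+6mD\eta.$$

Since $U_1=V_1=0$, we have $u_1=\eta$. Therefore $u_k\le3\cdot6mDk\eta<1/4$. ∎

### 3.4 Each round reveals at most one secret

Fix $t\ge2$ and $V_{t+1}$. Distinct values of $V_t$ differ somewhere on $J$, so the $q^m$ resulting functions $\chi_t$ are orthonormal under $\nu$. As in [19], Bessel's inequality gives

$$\mathbb E_{V_t}\big|\mathbb E_\nu[\chi_t\psi]\big|\le q^{-m/2}\max|\psi|\tag{9}$$

for every function $\psi$ of the label that does not depend on $V_t$.

**Lemma 4.** *Let $t\ge2$. Let $K$ be a channel from labels to a countable set that does not depend on $V_t$. Suppose that $K(E\mid\cdot)\le\mu(E)+\delta$ for all $E$, where $\mu$ has mass at most $\exp(\sigma)$. Then*

$$\mathbb E_{V_t}\,\mathrm{TV}\big(K((1+\chi_t)\nu),K\nu\big)\le\tfrac12\big(\exp(\sigma)q^{-m/2}+\delta\big).$$

*Proof.* The distance equals $\frac12\sum_o|\mathbb E_\nu[\chi_tK(o\mid\cdot)]|$. Split $K(o\mid\cdot)$ into $\min\{K(o\mid\cdot),\mu(o)\}$ and a remainder. For each label, the remainders sum over $o$ to at most $\delta$. Apply (9) to the first part and sum over $o$. ∎

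For use in Section 4, we allow slightly more than Section 2.2 does. In a *two-site* message protocol, holders of odd classes are at one site and holders of even classes at the other. A message may also depend on earlier messages of the same round from the same site. Every message protocol is a special case.

**Lemma 5.** *Run on $P_V$ a two-site message protocol or a query protocol, with at most $k-2$ rounds and size at most $q^{m/2}/100$. For a query protocol, use suitable valid answers. Then there is a random hyperplane $(w',b')$, independent of $V_k$, such that the laws of $(V,w,b)$ and $(V,w',b')$ are within total variation distance $1/50$.*

*Proof.* **Message protocols.** Fix the public coins and the classes of all records. These are independent of $V$.

Given $V$, the probability of a transcript is a product with one factor per holder. So the conditional law of the next message depends only on the law of the sender's record and on its *view*, meaning what it has sent and received. This is the resampling observation of [13]. Call that conditional law the *true kernel*. For class $t\ge1$ it involves only $V_t$ and $V_{t+1}$, and for class $0$ it involves no secret.

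Define the *neutral kernel* in the same way, with the label drawn from $\nu$. It involves no secret. On views of probability zero, let both kernels send a fixed string.

In the *ideal run*, a holder of class $t$ uses the neutral kernel in rounds $i<t$ and the true kernel in rounds $i\ge t$. The messages up to round $i$ are then generated from $V_1,\dots,V_{i+1}$ and independent coins. In particular, the ideal output $(w',b')$ is independent of $V_k$.

We bound each term of (1), with $Q$ the ideal run. A term can be nonzero only for a message sent by a holder of class $t$ in a round $i<t$. Everything this holder has received so far was generated without using $V_t,\dots,V_k$:

- If $t\ge i+2$, this follows from the previous paragraph.
- If $t=i+1$, earlier rounds use only $V_1,\dots,V_i$. In the current round, class $i$ is at the other site, so the true kernels at the holder's own site belong to classes at most $i-1$.

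Fix $V_1,\dots,V_{t-1}$ and the coins that generate the other holders' messages. The holder now faces a deterministic rule that does not involve $V_t$ or $V_{t+1}$. By Assumption 2, its strategy against this rule is a channel as in Lemma 4.

A label from $\nu$ produces the ideal law of its view and next message. A label from $(1+\chi_t)\nu$ produces a law whose last conditional is the true kernel. By (2) and Lemma 4, the term has expectation at most $\exp(\sigma)q^{-m/2}+\delta$. The sum over all $T$ messages is at most $1/50$.

**Query protocols.** In round $i$ of the ideal run, answer each query by its exact mean under $P_V$, with the label law of every class $t>i$ replaced by $\nu$. The queries of round $i$ then depend only on $V_1,\dots,V_i$ and the protocol's coins. The output is independent of $V_k$.

Applying (9) to each class $t>i$ shows that an answer has expected absolute error at most $q^{-m/2}$. By Markov's inequality, all answers are within $\tau$, except with probability $Tq^{-m/2}/\tau\le1/100$. A valid oracle gives the ideal answer whenever it is within $\tau$, and the exact answer otherwise. ∎

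### 3.5 Proofs of the main results

*Proof of Proposition 1.* Lemma 1 gives the assertions about the margin and $\Omega_0$.

We have $y(w^\top x+b)=w^\top z+yb$, where $y$ is uniform and independent of $z$. Hence

$$P_V\{w^\top z\le0\}\le2\,\mathrm{err}_{P_V}(w,b).\tag{10}$$

In case (a), by (5), each public function is drawn with probability greater than $2q^{-(D+\ell+4)}$. By (10), $w^\top\widehat{F+\eta}>0$ for every public $F$, including $F=1$. So $w$ is admissible. In case (b), $\Lambda$ is the expectation under a probability distribution on $\Sigma$, so $w$ is again admissible.

Since $D+\ell+4\ge7$, Lemma 3 applies in both cases. Thus each event implies

$$w\text{ is admissible and }G:=\eta+\operatorname{avg}_p\Lambda(c_{k,p})\ge3/4.\tag{11}$$

Fix an admissible $w$, so that $G\ge0$ for every $V_k$. Each $V_k(p)$ is uniform, and $\sum_a\mathbf 1\{U_k(p)=a\}=1$. Hence $G$ has mean $\eta+1/q$ over a uniform $V_k$.

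By Markov's inequality, an output independent of $V_k$ satisfies (11) with probability at most $\frac43(\eta+1/q)\le1/50$. By Lemma 5, the real output satisfies it with probability at most $1/25$. ∎

In each proof below, averaging over $V$ gives a single distribution on which the protocol fails.

*Proof of Theorem 1.* Choose $\rho'$ with $\rho<\rho'<2/(D+5)$, and put $C=2(D+6)$. Take a prime $q\in[\gamma^{-\rho'},2\gamma^{-\rho'}]$ and $k=\lceil\gamma^{-\rho}\rceil+2$. Let $\ell$ be the largest even integer with $D+\ell+4\le s$. Then $s/2\le\ell\le\gamma^{-\beta}$, and $4$ divides $m=\ell^D$.

Choose $\beta>0$ so small that

$$\rho+(D+1)\beta<\rho',\qquad4D\beta+\rho'(D+5)/2<1.$$

For small $\gamma$, the first inequality gives $q\ge4mD\ell k$. The second gives $\gamma_0\ge\gamma$ and $d\le\gamma^{-2}$. Also $q\le1/\gamma$, so $q^{-(D+\ell+4)}\ge\gamma^s$. Finally, $q^{m/2}/100\ge\gamma^{-cs^D}$ with $c=\rho'2^{-D-2}$. Apply Proposition 1(a). ∎

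*Proof of Theorem 2.* Take $\ell=2$ and $D=\lceil10\log\kappa\rceil$, so that $10\le D\le11\log\kappa$. Put $R=\lambda^{1/(8D)}$. The hypothesis gives $R\ge4^D\ge32Dm$.

Take $k=\lfloor R\rfloor+2\le2R$ and a prime $q\in[R^2/2,R^2]$. Then $q\ge8mDk$, and $k-2$ is at least the number of rounds. Since $q\ge R$ and $2^D\ge16D(\kappa+1)$,

$$q^{m/2}\ge\lambda^{2^D/(16D)}\ge100\lambda^\kappa.$$

Next, $1/\gamma_0\le q^{D/2+5}$ and $\lambda\ge q^{4D}\ge q^{2D+16}$. In particular, $d\le\lambda$. Lemma 1 gives $\inf\Phi_P\le1/(2\gamma_0^2)$. An output with additive error at most $1$ therefore satisfies

$$\mathrm{err}_P\le H_P\le\frac1{\lambda\gamma_0^2}\le q^{-(D+6)}.$$

Apply Proposition 1(a). ∎

*Proof of Theorem 3.* Take $D=1$. Let $\ell=m=k$ be the largest multiple of $4$ with $8k^3\le\varepsilon^{-1/7}$. Take a prime $q\in[4k^3,8k^3]$, and let $\Omega=\Omega_0$.

Then $q^{-7}\ge\varepsilon$, and both $d$ and $1/\gamma_0$ are at most $q^6\le1/\varepsilon$. For small $\varepsilon$, we have $k-2\ge\varepsilon^{-1/22}$ and $q^{k/2}/100\ge\exp(\varepsilon^{-1/22})$. Apply Proposition 1(b) and $\mathrm{err}_P\le H_P$. ∎

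## 4 Application to Time-Varying Networks

Now place the holders inside the agents of a network. Within one time step, holders may exchange any number of messages with their own agent. Agents may send unlimited data over active links. Only the holders' messages count toward $T$, and Assumption 2 remains in force.

**Theorem 4.** *For all $M\ge2$ and $B\ge1$, there is a network satisfying Assumption 1 with the following property. For a suitable record-dependent assignment of the sample to the agents, Theorems 1–3 hold for message protocols with "at most $r$ rounds" replaced by "at most $(M-1)B\lfloor r\rfloor$ time steps".*

*Proof.* Arrange the agents on a path. At steps $B,2B,\dots$, activate all links in both directions with weight $1/3$, and put the remaining weight on the diagonal. At other steps, use the identity matrix. Assumption 1 holds.

Give the odd classes to agent $1$ and the even classes to agent $M$. Divide time into blocks of $(M-1)B$ steps. Information released at one end during a block cannot reach the other end before the block is over.

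Treating the agents' coins as public, we obtain a two-site protocol with one round per block. Lemma 5 covers such protocols, so Proposition 1 and the three theorems apply. ∎

If records may be sent, $(M-1)B$ steps suffice on this network. Withholding them therefore multiplies the training time by the full round bound.

## 5 Conclusions

When records are reached only through locally private messages, short messages or statistical queries, more data does little to shorten the computation of an accurate separating hyperplane. At small error, polynomially many rounds in the inverse margin are needed even with quasi-polynomial size. For the soft-margin objective, no quasi-polynomial size gives polylogarithmically many rounds.

The results do not cover constant classification error or classifiers other than hyperplanes. The exponent in Theorem 1 is not claimed to be optimal. We also did not obtain the exponential bound of Theorem 3 for the unconstrained objective (3). The obstacle in our proof is the length $q^D$ of the polynomial code used in Lemma 2.

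## References

[1] C. Cortes and V. Vapnik, Support-vector networks, *Machine Learning*, 20: 273–297, 1995.

[2] P. A. Forero, A. Cano, and G. B. Giannakis, Consensus-based distributed support vector machines, *Journal of Machine Learning Research*, 11: 1663–1707, 2010.

[3] K. Flouri, B. Beferull-Lozano, and P. Tsakalides, Distributed consensus algorithms for SVM training in wireless sensor networks, in *Proc. EUSIPCO*, 2008.

[4] Y. Lu, V. Roychowdhury, and L. Vandenberghe, Distributed parallel support vector machines in strongly connected networks, *IEEE Trans. on Neural Networks*, 19(7): 1167–1178, 2008.

[5] Y. Wang, P. Lin, and Y. Hong, Distributed stochastic subgrandient-based design for support vector machines, in *Proc. 36th Chinese Control Conference*, 2017.

[6] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, What can we learn privately? *SIAM Journal on Computing*, 40(3): 793–826, 2011.

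[7] M. Kearns, Efficient noise-tolerant learning from statistical queries, *Journal of the ACM*, 45(6): 983–1006, 1998.

[8] A. Blum, A. Frieze, R. Kannan, and S. Vempala, A polynomial-time algorithm for learning noisy linear threshold functions, *Algorithmica*, 22: 35–52, 1998.

[9] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, Local privacy and statistical minimax rates, in *Proc. FOCS*, 2013.

[10] A. Smith, A. Thakurta, and J. Upadhyay, Is interaction necessary for distributed private learning? in *Proc. IEEE Symposium on Security and Privacy*, 2017.

[11] A. Daniely and V. Feldman, Locally private learning without interaction requires separation, in *Proc. NeurIPS*, 2019.

[12] Y. Dagan and V. Feldman, Interaction is necessary for distributed learning with privacy or communication constraints, in *Proc. STOC*, 2020.

[13] M. Joseph, J. Mao, S. Neel, and A. Roth, The role of interactivity in local differential privacy, in *Proc. FOCS*, 2019.

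[14] M. Joseph, J. Mao, and A. Roth, Exponential separations in local differential privacy, in *Proc. SODA*, 2020.

[15] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *Journal of Complexity*, 10(4): 451–463, 1994.

[16] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, in *Proc. NeurIPS*, 2019.

[17] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, 3(3): 411–430, 1990.

[18] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, Algebraic methods for interactive proof systems, *Journal of the ACM*, 39(4): 859–868, 1992.

[19] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, in *Proc. STOC*, 1994.
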